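# On the Consistency of Surrogate Methods with Infinitely Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tewari and Bartlett characterized the consistent multiclass methods among those that treat finitely many classes symmetrically. We give a necessary and sufficient condition that holds for an arbitrary label space. The surrogate loss need not be symmetric, convex or bounded, and its risk need not have a minimizer. The target may be the 0-1 loss on countably many classes or any other well posed loss on a Polish space of predictions. The condition compares the two Bayes risks along line segments of label distributions. When it holds, we construct a deterministic consistent predictor. Examples show why a new criterion is needed: with infinitely many classes, an inconsistent method can have all its finite projections admissible, and a consistent method can fail to satisfy any distribution-free excess risk bound.

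**Keywords:** multiclass classification, infinite label spaces, consistency, calibration, Bayes risk

## 1. Introduction

Given an i.i.d. sample of pairs $(x_i,y_i)\in\mathcal X\times\mathcal Y$, a surrogate method chooses a function $\mathbf f:\mathcal X\to\mathcal C$ to make

$$\frac1n\sum_i\Psi_{y_i}(\mathbf f(x_i))$$

small. It then converts the score $\mathbf f(x)$ into a prediction by a map $\mathrm{pred}$. The method is consistent if convergence of the $\Psi$-risk to its infimum forces the risk of the predictions to converge to the Bayes risk. We ask for which losses $\Psi$ such a map exists.

Tewari and Bartlett (2007, Theorem 7) answered this question for the 0-1 loss, finitely many classes and a symmetric $\Psi$. Their condition is that every coordinate projection of the convex hull of the loss vectors be *admissible*. Wang and Scott (2024) build on it to treat broad families of margin losses. For a general finite loss matrix, Ramaswamy and Agarwal (2016) give necessary conditions and separate sufficient ones. Exact conditions were found for polyhedral surrogates by Finocchiaro et al. (2024), and for differentiable strongly convex surrogates by Khurana et al. (2025). These results all assume finitely many labels and predictions. They do not cover labels that are counts, strings or real vectors.

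Less is known for infinite label spaces. Steinwart (2007) reduces consistency to a pointwise property once the predictor has been given. Ciliberto et al. (2016) prove consistency of particular quadratic surrogates. Finocchiaro et al. (2021) show that exact surrogate minimizers must determine optimal predictions, a condition that is not sufficient. To our knowledge, no general criterion for the existence of a consistent predictor has been available in this setting.

We prove one. Let $H_\Psi(p)$ be the least expected loss when the label has distribution $p$, and put

$$D_\Psi(p,u)=\sup_{0<\lambda<1}\frac{H_\Psi(\lambda p+(1-\lambda)u)-\lambda H_\Psi(p)-(1-\lambda)H_\Psi(u)}{\lambda}.\tag{1}$$

Define $D_\ell$ in the same way from the target loss $\ell$. Our main result is that a consistent predictor exists if and only if, for every $p$ and every sequence $u_n$,

$$D_\Psi(p,u_n)\to0\quad\Longrightarrow\quad D_\ell(p,u_n)\to0.\tag{2}$$

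Several earlier ideas enter the argument. The quantity (1) is a Bregman divergence, and Nowak-Vila et al. (2019) express calibration functions of smooth surrogates through such divergences. Losses are compared through their Bayes risks by Nguyen et al. (2009), Duchi et al. (2018), Tan and Zhang (2022) and, for risks rather than excess risks, Gopalan et al. (2026). Passing from finite families of distributions to a whole family by compactness is classical in decision theory (Le Cam, 1964). Cao et al. (2025) round a mixture of finitely many predictions to its heaviest atom, and our rounding step extends this to Polish spaces.

Section 2 sets up calibration and relates it to consistency. Section 3 proves the characterization, Theorem 7. Section 4 derives simpler conditions, recovers the theorem of Tewari and Bartlett, and treats nonconvex families of distributions. Section 5 gives examples and Section 6 concludes.

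### 1.1 A First Look at Infinitely Many Classes

Let $\mathcal Y=\mathbb N=\{1,2,\dots\}$. Write $e_y$ for the $y$th unit vector, which we also view as a point mass. Encode the classes in $\ell^2$ by $v_1=0$ and $v_y=e_y/y$ for $y\ge2$, and take $\Psi_y(f)=\|f-v_y\|^2$.

Under a label distribution $p$, the unique minimizer is $\sum_yp_yv_y$. It determines $p$ completely. With finitely many classes, this would make the quadratic loss consistent.

Here it does not. The score $v_n$ is optimal for $e_n$, so a consistent predictor must send it to $n$. But $v_n\to v_1$, so these scores are asymptotically optimal for $e_1$, while their predictions are wrong. In the notation of (1), $D_\Psi(e_1,e_n)=1/n^2$ and $D_\ell(e_1,e_n)=1$ for $n\ge 2$.

The obstruction is that predictions forced by the distributions $u_n$ conflict, in the limit, with those required by $p$. Theorem 7 shows that it is the only obstruction.

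## 2. Calibration and its Relation to Consistency

Let $\mathcal Y$ be a measurable space and $\mathcal P$ a convex set of probability measures on it. Let $\mathcal C$ be a nonempty set of scores. A surrogate loss assigns to each $f\in\mathcal C$ a measurable function $y\mapsto\Psi_y(f)\in[0,\infty]$. Write $\langle p,\Psi(f)\rangle$ for its integral, and set

$$H_\Psi(p)=\inf_{f\in\mathcal C}\langle p,\Psi(f)\rangle,\qquad r_\Psi(p,f)=\langle p,\Psi(f)\rangle-H_\Psi(p).$$

Our only standing assumption on $\Psi$ is that $H_\Psi$ is finite on $\mathcal P$. A sequence $f_n$ is *$p$-minimizing* if $r_\Psi(p,f_n)\to0$.

Predictions lie in a Polish space $\mathcal A$ and incur a target loss $\ell_y(a)\ge0$, measurable in $y$. We define $H_\ell$, $r_\ell$ and minimizing sequences of predictions in the same way.

**Definition 1** *The target is **well posed** if, for each $p\in\mathcal P$, the map $a\mapsto\langle p,\ell(a)\rangle$ is finite and continuous, and every $p$-minimizing sequence in $\mathcal A$ has a convergent subsequence.*

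We assume throughout that the target is well posed. The set $G(p)=\{a:r_\ell(p,a)=0\}$ is then nonempty and compact. By taking subsequences we see that, for any metric $d$ inducing the topology of $\mathcal A$,

$$r_\ell(p,a_n)\to0\iff d(a_n,G(p))\to0.\tag{3}$$

The 0-1 loss on a countable set $\mathcal A=\mathcal Y$ with the discrete topology is well posed, because only finitely many labels have $p_y\ge\frac12\max_jp_j$. In this case $G(p)=\operatorname{argmax}(p)$. Other examples are finite loss matrices, the squared and quantile losses on $\mathbb R$ under the usual moment conditions, and the modal regression loss $\mathbf 1[\|y-a\|>1]$ for distributions with densities on $\mathbb R^d$.

**Definition 2** *A predictor $\mathrm{pred}:\mathcal C\to\mathcal A$ is **calibrated** on $\mathcal P_0\subseteq\mathcal P$ if, for every $p\in\mathcal P_0$, it maps $p$-minimizing sequences of scores to $p$-minimizing sequences of predictions. The loss $\Psi$ is calibrated on $\mathcal P_0$ if such a predictor exists. When $\mathcal P_0$ is not mentioned, it is $\mathcal P$.*

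Equivalently, for each $p\in\mathcal P_0$ and $\varepsilon>0$ there is $\delta(p,\varepsilon)\in(0,\infty)$ such that

$$r_\Psi(p,f)<\delta(p,\varepsilon)\quad\Longrightarrow\quad r_\ell(p,\mathrm{pred}(f))\le\varepsilon.\tag{4}$$

To discuss risks of functions we need measurability. Call $\Psi$ *regular* if $\mathcal C$ is separable and metrizable, $\Psi$ is jointly measurable, and $r_\Psi(p,\cdot)$ is upper semicontinuous for each $p\in\mathcal P$. The continuous losses of Tewari and Bartlett are regular.

A data distribution consists of a law for $X$ and a Markov kernel $x\mapsto p(x)\in\mathcal P$ for the label. Let $R_\Psi$ and $R_\ell$ be the two risks, and $R_\Psi^*$ and $R_\ell^*$ their infima over measurable functions. A Borel predictor is *consistent* if

$$R_\Psi(\mathbf f_n)\to R_\Psi^*\quad\Longrightarrow\quad R_\ell(\mathrm{pred}\circ\mathbf f_n)\to R_\ell^*$$

for every data distribution with $R_\Psi^*<\infty$ and all measurable $\mathbf f_n$.

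**Theorem 3** *Let $\Psi$ be regular, and let $\ell$ be bounded and jointly measurable. A Borel predictor is consistent iff it is calibrated.*

**Proof** This is a version of a result of Steinwart (2007). Appendix A proves it under the present hypotheses. ∎

It remains to decide when a calibrated predictor exists, and whether it can be chosen to be Borel.

## 3. A Characterization of Calibration

We first interpret (1). It measures how close to optimal for $p$ a score can be while becoming optimal for $u$.

**Lemma 4** *Let $p,u\in\mathcal P$. Every $u$-minimizing sequence satisfies $\liminf_n r_\Psi(p,f_n)\ge D_\Psi(p,u)$, and some $u$-minimizing sequence satisfies $r_\Psi(p,f_n)\to D_\Psi(p,u)$. The same holds for $\ell$, and*

$$D_\ell(p,u)=\min_{a\in G(u)}r_\ell(p,a).\tag{5}$$

**Proof** Substituting $c=(1-\lambda)/\lambda$ in (1) gives

$$D_\Psi(p,u)=\sup_{c>0}\ \inf_{f}\ \{r_\Psi(p,f)+c\,r_\Psi(u,f)\}.$$

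This proves the first assertion, and also the second when $D_\Psi(p,u)=\infty$. Otherwise choose $f_n$ with

$$r_\Psi(p,f_n)+n\,r_\Psi(u,f_n)\le D_\Psi(p,u)+1/n.$$

This sequence is $u$-minimizing and has the required limit. The argument applies equally to $\ell$, and well posedness then gives (5). ∎

The next lemma handles finitely many distributions at once. As far as they are concerned, any score can be replaced by a mixture of asymptotically optimal scores, each of which comes with a suitable prediction.

**Lemma 5** *Let $p_1,\dots,p_n\in\mathcal P$ and $f\in\mathcal C$ satisfy $r_\Psi(p_i,f)<\infty$ for all $i$, and let $\eta>0$. There are finitely many $u_j\in\mathcal P$, predictions $a_j\in\mathcal A$ and weights $\theta_j\ge0$ summing to one such that, for all $i$ and $j$,*

$$\sum_k\theta_kD_\Psi(p_i,u_k)\le r_\Psi(p_i,f)+\eta,\qquad r_\ell(p_i,a_j)=D_\ell(p_i,u_j).$$

**Proof** Put $z(g)=(r_\Psi(p_i,g))_{i\le n}$ and $t(a)=(r_\ell(p_i,a))_{i\le n}$. On $(0,\infty)^n$ define

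$$\sigma(w)=\inf_{g\in\mathcal C}\langle w,z(g)\rangle,\qquad\tau(w)=\inf_{a\in\mathcal A}\langle w,t(a)\rangle.$$

These functions are finite and concave, so they are differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5). Let $W$ be the dense set on which both are differentiable.

For $w\in W$, let $|w|=\sum_iw_i$ and $u(w)=\sum_iw_ip_i/|w|$. Convexity of $\mathcal P$ gives $u(w)\in\mathcal P$, and

$$\langle w,z(g)\rangle-\sigma(w)=|w|\,r_\Psi(u(w),g).$$

If $g_m$ is $u(w)$-minimizing, the vectors $z(g_m)$ are therefore eventually bounded. Any limit point $z$ satisfies $\langle w,z\rangle=\sigma(w)$ and $\langle w',z\rangle\ge\sigma(w')$ for all $w'$. It is thus a supergradient of $\sigma$ at $w$, and so equals $\nabla\sigma(w)$. By Lemma 4,

$$\nabla\sigma(w)=(D_\Psi(p_i,u(w)))_{i\le n},\qquad\langle w,\nabla\sigma(w)\rangle=\sigma(w).\tag{6}$$

The same reasoning for $\tau$ shows that every $a\in G(u(w))$ satisfies

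$$t(a)=\nabla\tau(w)=(D_\ell(p_i,u(w)))_{i\le n}.\tag{7}$$

Let $V$ be the closure of $\operatorname{conv}\{\nabla\sigma(w):w\in W\}+\mathbb R^n_+$. We claim that $z(f)\in V$. If not, some vector $v$ satisfies

$$\langle v,z(f)\rangle<\inf_{z\in V}\langle v,z\rangle.\tag{8}$$

Since $V$ is closed under increasing coordinates, $v\ge0$. Since $V\subseteq\mathbb R_+^n$, increasing all coordinates of $v$ slightly preserves (8). We may therefore assume $v\in(0,\infty)^n$.

Take $w_m\in W$ tending to $v$. By (6), $\langle w_m,\nabla\sigma(w_m)\rangle\le\langle w_m,z(f)\rangle$. The nonnegative vectors $\nabla\sigma(w_m)$ are hence bounded, and

$$\limsup_m\langle v,\nabla\sigma(w_m)\rangle\le\langle v,z(f)\rangle.$$

This contradicts (8) and proves the claim.

Consequently some convex combination $\sum_j\theta_j\nabla\sigma(w_j)$ with $w_j\in W$ is at most $z(f)+\eta$ in every coordinate. Take $u_j=u(w_j)$ and $a_j\in G(u_j)$, and apply (6) and (7). ∎

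Lemma 5 produces random predictions that depend on the chosen finite list. We need one deterministic prediction that serves all distributions. Two difficulties arise as the list grows: the mixtures may lose mass from $\mathcal A$, and their limit may have no atoms. The following lemma deals with both.

**Lemma 6** *Let $\mathcal P_0\subseteq\mathcal P$, and let $\delta(p,\varepsilon)\in(0,\infty)$ be given for $p\in\mathcal P_0$ and $\varepsilon>0$. Suppose that for every $f\in\mathcal C$, every $\eta>0$ and every finite list of such pairs $(p_i,\varepsilon_i)$ with $r_\Psi(p_i,f)<\infty$, some finitely supported probability measure $\mu$ on $\mathcal A$ satisfies*

$$\delta(p_i,\varepsilon_i)\,\mu\{a:r_\ell(p_i,a)>\varepsilon_i\}\le r_\Psi(p_i,f)+\eta\quad\text{for all }i.\tag{9}$$

*Then some predictor is calibrated on $\mathcal P_0$. It can be chosen Borel for any given topology on $\mathcal C$ in which all the functions $r_\Psi(p,\cdot)$ are upper semicontinuous.*

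**Proof** The discrete topology always has the stated property, so it suffices to prove the last assertion.

Identify $\mathcal A$ with a $G_\delta$ subset of the cube $\Omega=[0,1]^{\mathbb N}$ (Kechris, 1995, Theorem 4.14), and put $d(x,x')=\sum_i2^{-i}|x_i-x_i'|$. The space $\mathcal M$ of Borel probability measures on $\Omega$ is compact and metrizable under weak convergence. Let $N(p,\varepsilon)$ be the closure in $\Omega$ of $\{a\in\mathcal A:r_\ell(p,a)\le\varepsilon\}$. By (3),

$$\kappa_p(\varepsilon):=\sup_{x\in N(p,\varepsilon)}d(x,G(p))\to0\quad\text{as }\varepsilon\to0.\tag{10}$$

*Step 1: choosing a measure for each score.* Let $Q(f)$ be the set of $\mu\in\mathcal M$ such that

$$\delta(p,\varepsilon)\,\mu(\Omega\setminus N(p,\varepsilon))\le r_\Psi(p,f)\quad\text{for all }p\in\mathcal P_0,\ \varepsilon>0.\tag{11}$$

The measure of an open set is lower semicontinuous in $\mu$. Each constraint in (11), with or without an added slack $\eta$, therefore defines a closed subset of $\mathcal M$. By (9), any finitely many constraints with positive slack have a common solution; those with infinite right side are vacuous. Compactness gives $Q(f)\ne\emptyset$.

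Upper semicontinuity of $r_\Psi(p,\cdot)$ makes the graph of $Q$ closed in $\mathcal C\times\mathcal M$. Projection along a compact factor is a closed map, so $\{f:Q(f)\cap E\neq\emptyset\}$ is closed whenever $E$ is closed. It is then Borel whenever $E$ is open, because open subsets of $\mathcal M$ are countable unions of closed sets.

The Kuratowski–Ryll-Nardzewski theorem states that a map with this measurability property, whose values are nonempty closed subsets of a Polish space, has a measurable selection (Kechris, 1995, Theorem 12.13). We obtain a Borel map $f\mapsto\mu_f\in Q(f)$.

*Step 2: rounding a measure to a point of $\Omega$.* Fix a sequence of coordinates in which each coordinate occurs infinitely often. Start with the single box $\Omega$. At stage $k$, bisect every box along the $k$th coordinate in the sequence, assigning the dividing face to the lower half. This gives nested Borel partitions whose largest diameters $m_k$ tend to zero.

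Given $\mu$, descend through the partitions by always taking the half of larger measure, with ties going to the lower half. The box $B_k(\mu)$ reached at stage $k$ has measure at least $2^{-k}$. The closures of these boxes meet in a single point $\rho(\mu)$. The map $\rho$ is Borel, since it is the limit of the finitely valued Borel maps that send $\mu$ to the center of $B_k(\mu)$.

Suppose $f_n$ is $p$-minimizing with $p\in\mathcal P_0$. Fix $k$ and $\varepsilon$. By (11), $\mu_{f_n}(\Omega\setminus N(p,\varepsilon))<2^{-k}$ for large $n$. The box $B_k(\mu_{f_n})$ then meets $N(p,\varepsilon)$, so

$$d(\rho(\mu_{f_n}),G(p))\le m_k+\kappa_p(\varepsilon).$$

As $k$ and $\varepsilon$ are arbitrary, (10) yields

$$d(\rho(\mu_{f_n}),G(p))\to0.\tag{12}$$

*Step 3: returning to $\mathcal A$.* Write $\mathcal A=\bigcap_kO_k$ with each $O_k$ open in $\Omega$, and fix a dense sequence in $\mathcal A$. For $x\in\mathcal A$ let $s(x)=x$. For $x\notin\mathcal A$, let $k(x)$ be the first index with $x\notin O_k$, and let $s(x)$ be the first member of the dense sequence with

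$$d(x,s(x))<d(x,\mathcal A)+1/k(x).$$

The map $s:\Omega\to\mathcal A$ is Borel. If points $x_n\notin\mathcal A$ converge to $a\in\mathcal A$, then $k(x_n)\to\infty$ and so $s(x_n)\to a$. Thus $s$ is continuous at every point of $\mathcal A$.

Define $\mathrm{pred}(f)=s(\rho(\mu_f))$. Since $G(p)$ is a compact subset of $\mathcal A$, (12) implies $d(\mathrm{pred}(f_n),G(p))\to0$. By (3), this predictor is calibrated on $\mathcal P_0$. ∎

We can now prove the main result.

**Theorem 7** *Let $\mathcal P$ be a convex family of distributions on an arbitrary label space, $\ell$ a well posed target, and $\Psi$ any surrogate with $H_\Psi$ finite on $\mathcal P$. The following are equivalent.*

*(a) $\Psi$ is calibrated.*

*(b) For every $p\in\mathcal P$ and every sequence $u_n\in\mathcal P$, $D_\Psi(p,u_n)\to0$ implies $D_\ell(p,u_n)\to0$.*

*If $\Psi$ is regular and $\ell$ is bounded and jointly measurable, they are also equivalent to:*

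*(c) There is a consistent deterministic Borel predictor.*

*For the 0-1 loss on a countable label set, (b) takes the form*

$$\inf\{D_\Psi(p,u):u\in\mathcal P,\ \operatorname{argmax}(u)\cap\operatorname{argmax}(p)=\emptyset\}>0\quad\text{for every }p\in\mathcal P.\tag{13}$$

**Proof** Assume (a). Fix $p$ and $\varepsilon$, and take $\delta=\delta(p,\varepsilon)$ from (4). Suppose $D_\Psi(p,u)<\delta$. By Lemma 4, some $u$-minimizing sequence $f_n$ has $r_\Psi(p,f_n)<\delta$ for large $n$. Calibration at $u$ makes $\mathrm{pred}(f_n)$ a $u$-minimizing sequence. Calibration at $p$ gives $r_\ell(p,\mathrm{pred}(f_n))\le\varepsilon$ for large $n$. Lemma 4, applied to $\ell$, yields $D_\ell(p,u)\le\varepsilon$. This proves (b).

Assume (b). For each $p$ and $\varepsilon$ there is then $\delta(p,\varepsilon)\in(0,\infty)$ such that $D_\ell(p,u)>\varepsilon$ implies $D_\Psi(p,u)\ge\delta(p,\varepsilon)$. Given $f$, $\eta$ and a list $(p_i,\varepsilon_i)$ as in Lemma 6, apply Lemma 5 and let $\mu$ put mass $\theta_j$ on $a_j$. Then

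$$
\begin{aligned}
\delta(p_i,\varepsilon_i)\,\mu\{a:r_\ell(p_i,a)>\varepsilon_i\}
&=\sum_j\theta_j\,\delta(p_i,\varepsilon_i)\,\mathbf 1[D_\ell(p_i,u_j)>\varepsilon_i]\\
&\le\sum_j\theta_jD_\Psi(p_i,u_j)\\
&\le r_\Psi(p_i,f)+\eta.
\end{aligned}
$$

Lemma 6 gives (a), with a Borel predictor when $\Psi$ is regular. The equivalence with (c) follows from Theorem 3.

Finally, consider the 0-1 loss. By (5), $D_\ell(p,u)=0$ if $p$ and $u$ share a mode. Otherwise $D_\ell(p,u)$ is at least the gap between the two largest distinct values of $p$, a positive number depending only on $p$. Hence (b) is equivalent to (13). ∎

## 4. Further Conditions for Calibration

We begin with conditions that avoid computing the divergences exactly. Let $\|p-u\|_1$ denote the total variation norm.

**Corollary 8** *Each of the following implies that $\Psi$ is calibrated.*

*(i) $H_\Psi-cH_\ell$ is concave on $\mathcal P$ for some $c>0$.*

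*(ii) $\ell$ is bounded and, for every $p\in\mathcal P$, $\ 2H_\Psi(\frac{p+u_n}2)-H_\Psi(p)-H_\Psi(u_n)\to0$ implies $\|p-u_n\|_1\to0$.*

*(iii) $\Psi$ is calibrated on every countable subset of $\mathcal P$.*

**Proof** Under (i), formula (1) gives $D_\Psi\ge cD_\ell$. The expression in (ii) is the term $\lambda=\frac12$ of (1), and (5) gives $D_\ell(p,u)\le(\sup\ell)\|p-u\|_1$. For (iii), the proof that (a) implies (b) used calibration only at $p,u_1,u_2,\dots$. In each case Theorem 7(b) holds. ∎

Next we return to the symmetric setting of Tewari and Bartlett, allowing $\mathcal Y$ to be finite or countably infinite. The target is the 0-1 loss, and $\Delta(I)$ denotes the distributions supported in $I\subseteq\mathcal Y$. A set of vectors is *symmetric* if it is closed under exchanging two coordinates.

Let $\mathcal S=\operatorname{conv}\Psi(\mathcal C)$. Let $\mathcal S^I$ be the closure, under coordinatewise convergence, of the projection of $\mathcal S$ onto the coordinates in $I$. Call $\mathcal S^I$ *admissible* if $\operatorname{argmin}(z)\subseteq\operatorname{argmax}(p)$ whenever $p\in\Delta(I)$ and $z$ minimizes $\langle p,\cdot\rangle$ over $\mathcal S^I$. For finite $I$ this agrees with their definition.

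For a distribution $p$ with $M=\operatorname{argmax}(p)\ne\mathcal Y$, choose a most probable label $k$ outside $M$. Let $\bar p$ be obtained by averaging the coordinates of $p$ over $M\cup\{k\}$.

**Theorem 9** *Suppose $\Psi$ is real valued and both $\Psi(\mathcal C)$ and $\mathcal P$ are symmetric. The following are equivalent.*

*(a) $\Psi$ is calibrated.*

*(b) $H_\Psi(\bar p)>H_\Psi(p)$ for every $p\in\mathcal P$ with $\operatorname{argmax}(p)\ne\mathcal Y$.*

*(c) Every predictor that returns the index of a minimal coordinate of $\Psi(f)$, whenever there is one, is calibrated.*

*If $\mathcal P=\Delta(\mathcal Y)$, and either $\mathcal Y$ is finite or $\Psi$ is bounded, they are also equivalent to:*

*(d) $\mathcal S^I$ is admissible for every finite or infinite $I\subseteq\mathcal Y$ with $|I|\ge2$.*

For finite $\mathcal Y$, the equivalence of (a) and (d) is Theorem 7 of Tewari and Bartlett (2007), whose coordinate exchange argument we reuse. The binary form of (b) appears in Bartlett et al. (2006).

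**Proof** (a)⇒(b). For $i\in M\cup\{k\}$, let $p^i$ be $p$ with coordinates $i$ and $k$ exchanged. These distributions have average $\bar p$, all have Bayes risk $H_\Psi(p)$, and have no common mode. Concavity gives $H_\Psi(\bar p)\ge H_\Psi(p)$. If equality held, a $\bar p$-minimizing sequence would be minimizing for every $p^i$. A calibrated predictor would then eventually return a common mode, which is impossible.

(b)⇒(c). There is nothing to check if $M=\mathcal Y$. Otherwise let $\gamma=H_\Psi(\bar p)-H_\Psi(p)$, and take $z\in\mathcal S$ and $j\notin M$. Let $z'$ be $z$ with coordinates $j$ and $k$ exchanged if $z_k>z_j$, and let $z'=z$ otherwise. Then $z'\in\mathcal S$, $z'_k\le z_j$ and $\langle p,z'\rangle\le\langle p,z\rangle$. Passing from $p$ to $\bar p$ moves mass at most one from $M$ to $k$, so

$$H_\Psi(\bar p)\le\langle\bar p,z'\rangle\le\langle p,z\rangle+\Big(z_j-\min_{y\in M}z_y\Big)_+.$$

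Therefore

$$\langle p,z\rangle<H_\Psi(p)+\gamma/2\quad\Longrightarrow\quad z_j\ge\min_{y\in M}z_y+\gamma/2\ \text{ for all }j\notin M.\tag{14}$$

Such a $z$ has a minimal coordinate, and all its minimal coordinates lie in $M$. This proves (c), which in turn implies (a).

Now make the additional assumptions. For $p\in\Delta(I)$, the function $\langle p,\cdot\rangle$ is continuous on $\mathcal S^I$, by dominated convergence when $I$ is infinite. Its infimum there is $H_\Psi(p)$. If $p$ has support exactly $I$, the sublevel sets are compact and the infimum is attained.

(b)⇒(d). A minimizer $z\in\mathcal S^I$ for $p$ is a limit of projections of vectors $z^{(n)}\in\mathcal S$ with $\langle p,z^{(n)}\rangle\to H_\Psi(p)$. Passing to the limit in (14) gives $\operatorname{argmin}(z)\subseteq M$.

(d)⇒(b). Suppose $H_\Psi(\bar p)=H_\Psi(p)$, and let $I$ be the support of $\bar p$. Choose a minimizer $z\in\mathcal S^I$ for $\bar p$. By averaging over permutations, we may take $z$ constant on $M\cup\{k\}$. Then $\langle p,z\rangle=\langle\bar p,z\rangle$, so $z$ is also a minimizer for $p$. For $y\in M$ and $j\in I\setminus M$ we have $z_y\le z_j$, since otherwise an exchange would lower $\langle p,z\rangle$. Hence $k\in\operatorname{argmin}(z)$ although $k\notin M$, and $\mathcal S^I$ is not admissible. ∎

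Some families of interest, such as those defined by a margin condition, are not convex. For these the Bayes risk still determines calibration, but mixtures of more than two distributions must be considered. Here the labels, surrogate and target are again as general as in Section 2.

**Proposition 10** *Let $\mathcal P_0$ be any subset of $\mathcal P$. Then $\Psi$ is calibrated on $\mathcal P_0$ iff there are numbers $\delta(p,\varepsilon)\in(0,\infty)$ such that*

$$\min_{a\in\mathcal A}\sum_i\lambda_i\,\delta(p_i,\varepsilon_i)\,\mathbf 1[r_\ell(p_i,a)>\varepsilon_i]\le H_\Psi\Big(\sum_i\lambda_ip_i\Big)-\sum_i\lambda_iH_\Psi(p_i)$$

*for all finite lists $p_i\in\mathcal P_0$, $\varepsilon_i>0$ and all probability vectors $\lambda$.*

**Proof** The right side equals $\inf_f\sum_i\lambda_ir_\Psi(p_i,f)$. Necessity follows from (4) by taking $a=\mathrm{pred}(f)$.

For sufficiency, fix $f$ and a list with all $r_\Psi(p_i,f)$ finite. Consider the game with payoff

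$$\delta(p_i,\varepsilon_i)\,\mathbf 1[r_\ell(p_i,a)>\varepsilon_i]-r_\Psi(p_i,f),$$

in which the maximizer chooses $i$ and the minimizer chooses $a$. Only finitely many payoff vectors occur, and by assumption the value is at most zero. The minimax theorem supplies a measure satisfying (9), and Lemma 6 applies. ∎

## 5. Examples

Unless stated otherwise, $\mathcal Y=\mathbb N$, $\mathcal P=\Delta(\mathbb N)$ and the target is the 0-1 loss.

### 5.1 Example 1

We construct a bounded symmetric loss whose finite projections are all admissible but which is not calibrated. Thus infinite sets $I$ cannot be omitted from Theorem 9(d).

There is a score $\bot$ with constant loss $1$. Every other score is a pair $(B,v)$, where $B$ is a finite nonempty set of labels and $v$ is a subprobability vector supported in $B$. Let

$$\Psi_y(B,v)=1+\mathbf 1[y\notin B]+2^{-|B|}(\|v\|^2-2v_y).$$

Writing $p_B$ for the restriction of $p$ to $B$, we have

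$$\langle p,\Psi(B,v)\rangle=1+p(B^c)+2^{-|B|}(\|v-p_B\|^2-\|p_B\|^2).\tag{15}$$

For $p_y=2^{-y}$ we have $p(B^c)\ge2^{-|B|}$, so $\bot$ is optimal. It remains optimal when the first two coordinates of $p$ are exchanged. These two distributions have different unique modes and their divergence $D_\Psi$ is zero, so (13) fails.

Now let $p$ have finite support. In minimizing (15) for $\bar p$, only subsets $B$ of its support need be considered, and the whole support gives a value below $1$. Some pair $(B,v)$ is therefore optimal for $\bar p$.

Suppose $H_\Psi(\bar p)=H_\Psi(p)$. This pair is then optimal for all the distributions $p^i$ in the proof of Theorem 9, so they all agree with $v$ on $B$. That forces $B\cap M=\emptyset$. Replacing an element of $B$ by a mode of $p$, and reoptimizing $v$, strictly lowers (15). This contradicts optimality for $p=p^k$.

Hence $H_\Psi(\bar p)>H_\Psi(p)$ for every finitely supported $p$. By (14), every finite projection is admissible.

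### 5.2 Example 2

For unbounded losses, even the full collection of sets $\mathcal S^I$ does not determine calibration. Let

$$\Psi'_y(v,w)=\|v-e_y\|^2+w_y,\qquad v\in\Delta(\mathbb N),\ w\in\mathbb R_+^{\mathbb N}.$$

Then $H_{\Psi'}(p)=1-\|p\|^2$, so $\Psi'$ is calibrated by Theorem 9(b).

Obtain $\Psi$ by keeping only the scores with $w_y=y$ for all but finitely many $y$, and adding a score $\bot$ with constant loss $2$. The range of $\Psi$ is symmetric. It is contained in the range of $\Psi'$ and is dense there under coordinatewise convergence. The two losses therefore have the same $\mathcal S^I$ for every $I$, including $I=\mathbb N$.

However, if $p_y\propto y^{-2}$, then $\bot$ is the only score of $\Psi$ with finite risk. The same holds after exchanging the first two coordinates. So $\Psi$ violates (13).

### 5.3 Example 3

With a large label space, it is common to contrast the observed label with labels drawn from a noise distribution $\nu$. Gutmann and Hyvärinen (2012) study this method with the logistic loss. On $\mathbb N$ the noise cannot be uniform, so the classes are treated asymmetrically.

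Let $\mathcal Y$ be $\mathbb N$ or $\mathbb R^d$, and let $\mathcal P$ consist of the distributions with a density relative to $\nu$. Let $\mathcal C$ be the continuous functions on $\mathcal Y$ that vanish at infinity, with the supremum norm. For any continuous $\phi:\mathbb R\to[0,\infty)$, put

$$\Psi_y(f)=\phi(f(y))+\int\phi(-f)\,d\nu,\qquad g(s)=\inf_{t\in\mathbb R}\{s\phi(t)+\phi(-t)\}.$$

The function $g$ is the one that Nguyen et al. (2009) associate, up to sign, with a binary loss. The surrogate is regular, and

$$H_\Psi(p)=\int g(dp/d\nu)\,d\nu.\tag{16}$$

The inequality $\ge$ in (16) holds pointwise. For the reverse inequality, choose at each $y$ the best $t$ among the first $n$ rationals. This finitely valued function is a bounded almost everywhere limit of members of $\mathcal C$. Dominated convergence, first in this approximation and then in $n$, gives (16).

**Proposition 11** *If $g$ is strictly concave on $(0,\infty)$, then $\Psi$ is calibrated for every bounded well posed target. Suppose further that $\mathcal Y=\mathbb N$, all $\nu_y>0$, and the target is the 0-1 loss. Then, for an arbitrary continuous $\phi\ge0$:*

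*(i) A consistent predictor exists iff $g$ is strictly concave on $(0,\infty)$.*

*(ii) No predictor satisfies $r_\ell(p,\mathrm{pred}(f))\le\xi(r_\Psi(p,f))$ for all $p$ and $f$ with a function $\xi$ such that $\xi(0)=\xi(0+)=0$.*

**Proof** Let $g$ be strictly concave and put $J(s,t)=2g(\frac{s+t}2)-g(s)-g(t)$. This is positive for $s\ne t$, and by concavity it does not decrease as $t$ moves away from $s$. Suppose

$$\int J(dp/d\nu,\,du_n/d\nu)\,d\nu\to0.$$

Every subsequence then has a further subsequence along which the integrand tends to zero almost everywhere. Along it the densities converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. Thus $\|p-u_n\|_1\to0$, and Corollary 8(ii) applies. With Theorem 7, this also gives sufficiency in (i).

For necessity in (i), suppose $g$ is affine on $[\alpha,\beta]$ with $0<\alpha<\beta$, and let $m=(\alpha+\beta)/2$. Choose distinct labels $y,j,k$ with $\beta\nu_y<1/4$ and $\beta\nu_j<\alpha\nu_y$. Put $p_y=p_k=m\nu_y$ and $p_j=m\nu_j$. Spread the remaining mass over other labels in amounts smaller than $\alpha\nu_y$. Let

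$$p^\pm=p\pm\tfrac12(\beta-\alpha)\nu_j\,(e_y-e_j).$$

By (16), $H_\Psi$ is affine between $p^-$ and $p^+$, so $D_\Psi(p^+,p^-)=0$. The unique mode of $p^+$ is $y$ and that of $p^-$ is $k$. Thus (13) fails.

For (ii), let $b=\lim_{s\to\infty}g(s)/s$, which is finite. Since $\nu_n\to0$, formula (16) shows that both $H_\Psi(e_n)$ and $H_\Psi(\frac12(e_n+e_{n+1}))$ tend to $b+g(0)$. Scores $f_n$ within $1/n$ of optimal for these midpoints therefore satisfy

$$r_\Psi(e_n,f_n)+r_\Psi(e_{n+1},f_n)\to0.$$

Any prediction has excess risk $1$ under at least one of $e_n$ and $e_{n+1}$. ∎

For the hinge loss, $g(s)=2\min(s,1)$, so the method is inconsistent. The squared hinge, exponential and logistic losses give $4s/(1+s)$, $2\sqrt s$ and $(1+s)\log(1+s)-s\log s$ respectively, so all three admit consistent predictors.

With finitely many classes, calibration implies a bound of the kind excluded by (ii), as shown in Appendix A of Tewari and Bartlett (2007). Proposition 11 shows that such bounds cannot characterize consistency with infinitely many classes.

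### 5.4 Example 4

Because the label space is arbitrary, Theorem 7 also applies to minimization over a restricted function class. Take $K$ classes and $\mathcal X=\mathbb R^d$, and regard the pair $(x,y)$ as the label. Let $\mathcal P$ be a convex family of joint distributions whose marginals have densities relative to a fixed probability measure $\nu$. Let the scores be the members of any class $\mathcal F$ of measurable functions, so that

$$H_\Psi(P)=\inf_{\mathbf f\in\mathcal F}R_\Psi(\mathbf f),$$

which we assume finite.

Let $\mathcal A$ be the set of randomized classifiers, viewed as a subset of $L^\infty(\nu)^K$ with the weak* topology. It is compact and metrizable, and the misclassification probability is continuous on it. The target is therefore well posed, and $H_\ell(P)$ is the Bayes error.

Condition (2) is then necessary and sufficient for the existence of a single map from $\mathcal F$ to randomized classifiers that turns approximate minimization over $\mathcal F$ into Bayes consistency throughout $\mathcal P$. This map acts on the whole function $\mathbf f$ and need not act pointwise.

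### 5.5 Example 5

Neither well posedness nor convexity can simply be dropped from Theorem 7.

For well posedness, take $\mathcal A=\mathcal Y=\mathbb N$ and $\ell_y(a)=\mathbf 1[y>a]$. Then $H_\ell=0$, so $D_\ell=0$ and (2) holds for every surrogate. A surrogate with a single score and constant loss is nevertheless not calibrated, because no prediction is optimal for all $p$.

For convexity, we adapt the standard binary tree example of a Luzin gap (see Todorčević, 1996). A label is a pair $(\omega,b)$, where $\omega$ is an infinite binary string in which the bit $b$ occurs infinitely often. The target is to predict $b$ under the 0-1 loss. A score is a finite binary string $s$. Its loss is $1/(|s|+1)$ if $s$ followed by $b$ is a prefix of $\omega$, and $1$ otherwise. Let $\mathcal P_0$ be the family of point masses.

Any countable subfamily of $\mathcal P_0$ has a calibrated predictor. List its strings and, on input $s$, return the next bit of the first listed string that extends $s$, or $0$ if there is none. On every listed string this makes only finitely many errors. By the first part of the proof of Theorem 7, condition (2) holds on $\mathcal P_0$.

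Yet no predictor is calibrated on all of $\mathcal P_0$. Given a predictor, define $\omega_{n+1}=1-\mathrm{pred}(\omega_1\cdots\omega_n)$, and let $b$ occur infinitely often in $\omega$. The prefixes of $\omega$ that are followed by $b$ form a minimizing sequence for $(\omega,b)$, and every one of them is misclassified. So Corollary 8(iii) also fails for nonconvex families.

### 5.6 Summary of Examples

Table 1 lists three implications that hold with finitely many classes and fail with countably many. Condition (13) decides each of the examples involved.

| Implication valid for finitely many classes | Counterexample on $\mathbb N$ |
|---|---|
| A quadratic loss whose minimizer determines $p$ is calibrated | Section 1.1 |
| A symmetric loss with admissible finite projections is calibrated | Examples 1 and 2 |
| A calibrated loss has a distribution-free excess risk bound | Example 3 |

Table 1: What changes with infinitely many classes.

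## 6. Conclusion

We characterized the surrogate losses that admit a calibrated predictor, for any label space, any convex family of label distributions and any well posed target. The criterion involves only the two Bayes risks. For regular surrogates and bounded targets, it is equivalent to the existence of a consistent deterministic Borel predictor.

In the symmetric case, the projection criterion of Tewari and Bartlett extends to bounded losses once infinite projections are included. For unbounded losses, no criterion based on the closed projections is possible.

Our general predictor is obtained by compactness and measurable selection, and we do not give an efficient algorithm for it. Finding one for useful classes of asymmetric losses remains open.

## Appendix A. Proof of Theorem 3

Consistency implies calibration by taking a constant kernel and constant functions $\mathbf f_n$.

Conversely, let $\mathrm{pred}$ be calibrated and Borel. Choose scores $g_k$ such that the pairs $(g_k,\mathrm{pred}(g_k))$ are dense in the graph of $\mathrm{pred}$. In particular, the $g_k$ are dense in $\mathcal C$. Upper semicontinuity gives $H_\Psi(p)=\inf_k\langle p,\Psi(g_k)\rangle$, so $H_\Psi(p(x))$ is measurable. Selecting at each $x$ the first $g_k$ within $\eta$ of this infimum, and letting $\eta\to0$, shows that $R_\Psi^*=\mathbb E H_\Psi(p(X))$. A dense sequence in $\mathcal A$ gives the same identity for $\ell$. Thus

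$$R_\Psi(\mathbf f)-R_\Psi^*=\mathbb E\,r_\Psi(p(X),\mathbf f(X)),\qquad R_\ell(\mathrm{pred}\circ\mathbf f)-R_\ell^*=\mathbb E\,r_\ell(p(X),\mathrm{pred}(\mathbf f(X))).$$

Fix $\varepsilon>0$ and define

$$\delta(x)=\inf\{r_\Psi(p(x),g):r_\ell(p(x),\mathrm{pred}(g))>\varepsilon\},$$

with $\inf\emptyset=\infty$. Calibration gives $\delta(x)>0$. For each $x$ and $t$, the set

$$\{(g,a):r_\Psi(p(x),g)<t,\ r_\ell(p(x),a)>\varepsilon\}$$

is open. The infimum may therefore be restricted to the $g_k$, and $\delta$ is measurable. For any $t>0$, Markov's inequality gives

$$R_\ell(\mathrm{pred}\circ\mathbf f)-R_\ell^*\le\varepsilon+(\sup\ell)\left(\Pr[\delta(X)<t]+\frac{R_\Psi(\mathbf f)-R_\Psi^*}{t}\right).$$

Apply this to $\mathbf f_n$, and let $n\to\infty$, then $t\to0$, then $\varepsilon\to0$. This proves consistency. Since the inequality holds for every $\mathbf f$, it also transfers convergence in probability when the functions are learned from data. ∎
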